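# EXACT AND EFFICIENT TESTS OF SIGNIFICANCE FOR GAUSSIAN LONGITUDINAL DATA WITH MANY COVARIATES

Claude

*Autonomous unpublished manuscript*

We study tests for one coefficient in a Gaussian linear model for longitudinal data with $d$ covariates, $N\ge d$ observations and an unknown, unstructured within-subject covariance. No sparsity is assumed. We ask whether a possibly randomized test can have size exactly $\alpha$, for every covariance and sample size, and still attain asymptotically the power of the test that knows the covariance. Power is compared over covariances with eigenvalues in a prescribed compact range. For a fixed number of visits, we prove that such tests exist for every tested covariate if and only if an explicit effective number of degrees of freedom of the nuisance design diverges. The theorem extends to any Gaussian linear model whose covariance ranges over a linear space of bounded dimension. In that model the condition is necessary even for asymptotically valid tests, so exactness has no first-order cost. When the tested covariate is linear in the others up to independent, nondegenerate residuals with bounded fourth moments, we obtain an efficient estimator with an exact Student pivot for every nuisance design, under the sharp condition $N-d\to\infty$. The resulting p-values give finite-sample control of the false discovery rate.

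*MSC2020 subject classifications.* Primary 62F03; secondary 62F05, 62J05.

*Key words and phrases.* Behrens–Fisher problem, false discovery rate, generalized least squares, similar test, Stein's equation.

**1. Introduction.** An efficient analysis of longitudinal data weights each subject's measurements by the inverse of their covariance, which is unknown. Generalized estimating equations (Liang and Zeger (1986)) and quadratic inference functions (Qu, Lindsay and Li (2000)) learn the weights from the data and calibrate the test by a limit theorem. Fang, Ning and Li (2020) carried this program to high-dimensional covariates; see also Zhou and Zhang (2026) on power with a learned covariance. Under sparsity of order below $\sqrt n$, where $n$ is the number of subjects, Fang, Ning and Li obtained asymptotic control of the Type I error and of the false discovery rate (FDR), and gave conditions for efficiency. They observed that within-subject dependence obstructs finite-sample methods such as knockoffs (Barber and Candès (2015)).

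With independent, homoskedastic Gaussian errors, neither sparsity nor a limiting calibration is needed. Student's test is exact, and it is efficient as soon as the residual degrees of freedom diverge. We ask how much of this survives when the within-subject covariance is unknown.

The question is a general form of the Behrens–Fisher problem. In practice it is handled by the approximations of Satterthwaite (1946), Welch (1947) and Kenward and Roger (1997). Linnik (1968) showed that, already for two samples, no sufficiently regular nonrandomized test based on the sufficient statistics is exact. Exact tests are known for special designs, including two samples (Scheffé (1943)), growth curves (Khatri (1966)) and certain analysis of variance layouts (Khuri, Mathew and Sinha (1998)). Wijsman (1958) gave a method for producing exact tests in incomplete exponential families. Other exact tests exploit permutation or sign symmetries of the errors (Lei and Bickel (2021), Halkiewicz (2026)). One can also bound the size by maximizing over a confidence set for the covariance (Berger and Boos (1994)). Such a test cannot be made exact by tossing a fixed coin, since its shortfall depends on the unknown covariance. To our knowledge, no earlier result combines exactness with full efficiency for general designs.

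We make three contributions.

First, we attach to the nuisance design a number $\rho$, the smallest stable rank in the space spanned by the possible residual covariances. If this space has dimension $D$, we construct an exact test that disagrees with the known-covariance test with probability $O(D\rho^{-1/6})$, uniformly over covariances with eigenvalues in a prescribed range. Conversely, for some tested covariate every exact test loses power of order at least $\rho^{-2}$. For bounded $D$, the condition $\rho\to\infty$ is therefore necessary and sufficient for exact and efficient testing of every covariate. It holds whenever the restricted likelihood information for the covariance diverges, which is the usual setting of the approximations above.

Second, we determine which linear estimators have an exact Student pivot of Scheffé's type, up to a factor of order $D$ in the degrees of freedom. For a fixed number of visits, an efficient pivot exists for all designs if the number of complete subjects exceeds $d$ by a diverging amount. Suppose instead that the tested covariate satisfies a moment version of condition (2.17) of Fang, Ning and Li (2020), under which they proved efficiency. Then $N-d\to\infty$ is necessary and sufficient, whatever the nuisance design. This is the condition that Student's test needs when the correlation is known.

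Third, the Student p-values give finite-sample FDR control, and we bound the signal strength at which the procedure has full power.

The proofs draw on several existing ideas. The use of contrasts with equal variances is Scheffé's. The equations these contrasts must satisfy are the real form of the conditions of Knill and Laflamme (1997) for a quantum code. Successive orthogonalization and convexity were used to solve those conditions by Knill, Laflamme and Viola (2000) and Li and Poon (2011). Our use of Helly's theorem follows the standard proof of the centerpoint theorem. Where no efficient Student pivot exists, we follow Wijsman in seeking a bounded statistic with mean zero under every null distribution, and we obtain a suitable one from the equation of Stein (1972).

Unlike Fang, Ning and Li (2020), we treat only the identity link and $d\le N$. Exactness requires normality, although our first test keeps its asymptotic properties under fourth-moment conditions. The results are existence theorems: we have not optimized the exponents, and we make no claim about computational cost or small-sample power.

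*Paper organization.* Section 2 constructs the tests and states their properties. Section 3 treats FDR control, Section 4 gives examples, and Section 5 contains the proofs.

*Notation.* For a symmetric matrix $H$, the eigenvalues and singular values in decreasing order are $\lambda_j(H)$ and $s_j(H)$. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. We fix $\alpha\in(0,1)$ and $M>1$, and let $q$ be the upper $\alpha/2$ standard normal quantile. Positive constants $c,C$ may change between occurrences. They depend only on $\alpha$ and $M$, and, in statements with a fixed number of visits, on that number and on the constants in the hypotheses. All selections in our procedures are from semialgebraic sets and can be taken measurable.

**2. Exact inference in high-dimensional longitudinal data.** There are $m$ scheduled visits, and subject $i\le n$ attends a nonrandom subset $O_i$ of them. Let $N=\sum_i|O_i|$, and let $n_0$ be the number of subjects who attend all visits. We assume
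$$Y_i=\theta Z_i+U_i\gamma+\epsilon_i,\qquad \epsilon_i\sim N(0,\Sigma_{O_i}),\tag{2.1}$$
where $\Sigma$ is an unknown positive definite $m\times m$ matrix and $\Sigma_{O_i}$ is its principal submatrix. The errors are independent of each other and of the design. The stacked design $(Z,U)$ is $N\times d$ with full column rank, and we condition on it unless stated otherwise. We test $H_0:\theta=0$, with $\gamma$ unrestricted.

2.1. *The reduced model and the oracle test.* Put $k=N-d+1$. Let the columns of the $N\times k$ matrix $Q$ be an orthonormal basis of the orthogonal complement of the column space of $U$. Set $y=Q^TY$ and $z=Q^TZ\ne0$. For symmetric $A$, put $V(A)=Q^T\operatorname{diag}(A_{O_1},\dots,A_{O_n})Q$. These matrices form a linear space $\mathcal V$ that contains $I_k$ and has dimension $D\le m(m+1)/2$. Thus $y$ follows the model
$$y\sim N(\theta z,V),\qquad V\in\mathcal V\text{ positive definite}.\tag{2.2}$$

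Except where subjects or visits are mentioned, $\mathcal V$ may be any $D$-dimensional space of symmetric $k\times k$ matrices containing $I_k$. This also covers Gaussian mixed models and seemingly unrelated regressions. Let
$$\mathcal V_M=\{V\in\mathcal V:M^{-1}I\preceq V\preceq MI\}.$$
It contains $V(\Sigma)$ whenever the eigenvalues of $\Sigma$ lie in $[M^{-1},M]$.

If $V$ were known, one would use the generalized least squares estimator, its standard error and the associated test,
$$\theta^\circ=\frac{z^TV^{-1}y}{z^TV^{-1}z},\qquad \sigma^\circ=(z^TV^{-1}z)^{-1/2},\qquad T^\circ=\frac{\theta^\circ}{\sigma^\circ},\qquad\psi^\circ=1\{|T^\circ|>q\}.$$

DEFINITION 1. A test is a $[0,1]$-valued function $\psi$ of $y$ and of auxiliary randomness. It is *exact* if $\mathbb E_{0,V}\psi=\alpha$ for every positive definite $V\in\mathcal V$. Its *regret* is
$$R(\psi)=\sup_{\theta\in\mathbb R,\,V\in\mathcal V_M}\mathbb E_{\theta,V}(\psi^\circ-\psi).$$

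The *effective degrees of freedom* are
$$\rho=\min_{0\ne H\in\mathcal V}\frac{\|H\|_F^2}{\|H\|^2}\in[1,k].$$
This number does not involve the tested covariate.

In model (2.1) there are two simple lower bounds on $\rho$. The restricted likelihood information at $\Sigma=I$ in direction $A$ is $\|V(A)\|_F^2/2$, and $\|V(A)\|\le\|A\|$. Hence $\rho$ is at least twice the smallest information over directions with $\|A\|=1$.

Next, suppose $n_0\ge d$. The largest eigenvalue of $\operatorname{diag}(A_{O_i})$ has multiplicity at least $n_0$, and compression by $Q$ lowers this multiplicity by at most $d-1$. Applying this to $\pm A$ gives
$$\lambda_{n_0-d+1}(H)=\lambda_1(H),\qquad s_{n_0-d+1}(H)=\|H\|\qquad(H\in\mathcal V).\tag{2.3}$$
In particular, $\rho\ge n_0-d+1$.

2.2. *Student pivots for a given linear estimator.* Write $\mathcal Vx=\{Hx:H\in\mathcal V\}$. Call $x$ and $x'$ *$\mathcal V$-orthogonal* if $x'\perp\mathcal Vx$. In that case $x^Ty$ and $x'^Ty$ are independent for every $V$.

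Let $a^Tz=1$. We call $b_1,\dots,b_\nu\perp z$ *replicates* of $a$ if $a,b_1,\dots,b_\nu$ are pairwise $\mathcal V$-orthogonal and $b_r^THb_r=a^THa$ for all $r$ and all $H\in\mathcal V$. Equivalently, $a^Ty-\theta,b_1^Ty,\dots,b_\nu^Ty$ are independent and identically distributed under every parameter. Then
$$\widehat\theta=a^Ty,\quad\widehat\sigma^2=\frac1\nu\sum_{r=1}^\nu(b_r^Ty)^2\quad\text{satisfy}\quad\frac{\widehat\theta-\theta}{\widehat\sigma}\sim t_\nu.\tag{2.4}$$

DEFINITION 2. For $1\le L\le k$, let $\Lambda_L$ be the set of linear functionals $\ell$ on $\mathcal V$ such that $\ell(H)\le\lambda_L(H)$ for all $H\in\mathcal V$. The *depth* of $a\neq0$ is the largest $L$ for which $H\mapsto a^THa/\|a\|^2$ belongs to $\Lambda_L$.

THEOREM 2.1. *Let $a^Tz=1$. If $a$ has $\nu$ replicates, its depth is at least $\nu+1$. If its depth is at least $(\nu+1)D+2+\dim\mathcal E$ for a subspace $\mathcal E$, it has $\nu$ replicates in $\mathcal E^\perp$.*

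By (2.3), every nonzero vector has depth at least $n_0-d+1$. So when $n_0-d$ is large, every estimator based on a fixed working covariance has an exact Student pivot. For efficiency the weights must also be learned, without disturbing the null distribution.

2.3. *An initial estimator based on reserved contrasts.* When $d$ is close to $N$, a small group of held-out subjects typically has no residual degrees of freedom. We hold out contrasts instead.

Let $J,K$ be positive integers, put $B=20JD^4$, and suppose $BK\le k$. Lemma 5.3 provides functionals $\ell_1,\dots,\ell_p$, with $p\le DK$, and unit vectors $x_{jtr}$ for $j\le J$, $t\le p$, $r\le4$. They do not depend on $z$. The subspaces $\mathcal Vx_{jtr}$ are mutually orthogonal, and for all $H\in\mathcal V$,
$$x_{jtr}^THx_{jtr}=\ell_t(H),\qquad\sum_{t=1}^p\ell_t(H)^2\ge\frac1D\sum_{u=1}^Ks_{Bu}(H)^2.\tag{2.5}$$

Draw $j$ uniformly from $\{1,\dots,J\}$. Put $\mathcal E=\sum_{t,r}\mathcal Vx_{jtr}$, and let $\Pi$ be the orthogonal projection onto $\mathcal E^\perp$. The $J$ possible spaces $\mathcal E$ are orthogonal, so for every fixed vector $g$,
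$$\dim\mathcal E\le4D^2K,\qquad\mathbb E\|g-\Pi g\|^2\le\|g\|^2/J.\tag{2.6}$$

For each $t$, choose three orthonormal vectors orthogonal to $z$ in the span of $x_{jt1},\dots,x_{jt4}$. Let $\xi_{t1},\xi_{t2},\xi_{t3}$ be their inner products with $y$. Given $j$, and for every $(\theta,V)$, the variables $\xi_{tr}\sim N(0,\ell_t(V))$ are independent of each other and of $\Pi y$. The initial estimator is
$$\widehat V\in\operatorname*{argmin}_{H\in\mathcal V_M}\sum_{t=1}^p\{\xi_{t1}^2-\ell_t(H)\}^2.$$
We call $(j,\widehat V)$ the *pilot*.

2.4. *Two exact tests.* The first test corrects a Wald test. Put $\tau=(D^6/\rho)^{1/4}$. If $\tau>1/9$, set $\psi=\alpha$. Otherwise take $J=\lceil\tau^{-2}\rceil$, $K=\lfloor k/B\rfloor$ and $\eta=\tau^{2/3}$, and define
$$a=\frac{\Pi\widehat V^{-1}z}{(z^T\widehat V^{-1}z)^{1/2}},\qquad T=a^Ty.$$
Let $(c_t)$ be the vector of least norm such that
$$a^THa=\sum_tc_t\ell_t(H)\qquad(H\in\mathcal V).\tag{2.7}$$
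The proof of Theorem 2.2 shows that $K\ge1$ and that (2.7) is solvable. Put $S_t=(\xi_{t2}^2+\xi_{t3}^2)/2$ and $W=(c_tS_t)_{t\le p}$. Given the pilot, $\sum_tW_t$ is unbiased for the variance of $T$. The coefficients $c_t$ may be negative.

With $\chi(x)=\min\{1,(2-|x|/\eta)_+\}$ and coordinate vectors $e_t$, define
$$\omega(W)=\chi\Big(\sum_tW_t-1\Big)\chi(\|W\|),\qquad\widetilde\omega(W)=\sum_tW_t\int_0^1\omega(W-uW_te_t)\,du.$$
Let $h(x)=1\{|x|>q\}-\alpha$ and $f(x)=e^{x^2/2}\int_x^\infty h(u)e^{-u^2/2}du$. We use the version $f'(x)=xf(x)-h(x)$ of the derivative. The *corrected Wald test* is
$$\psi=\alpha+\frac{\omega(W)h(T)+\{\omega(W)-\widetilde\omega(W)\}f'(T)}{1+20\eta/\min(\alpha,1-\alpha)}.\tag{2.8}$$
The first term of the numerator essentially reproduces the Wald decision. The second is uniformly small and cancels the size error of the first for every $V$.

The second test is a Student test with a chosen number $\nu$ of degrees of freedom. Take $J=K=\lfloor\sqrt\nu\rfloor$ and $L=4D^2K+(\nu+1)D+2$. Let
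$$a\in\operatorname*{argmin}\{a^T\widehat Va:\ a\in\mathcal E^\perp,\ a^Tz=1,\ \operatorname{depth}(a)\ge L\}.\tag{2.9}$$
The feasible set is closed, so the minimum is attained when it is nonempty. Theorem 2.1 supplies $\nu$ replicates in $\mathcal E^\perp$, and we form $\widehat\theta$ and $\widehat\sigma$ as in (2.4). Whether this construction is possible depends only on the design and on $j$. If it is not, we report an independent uniform p-value.

2.5. *Theoretical properties.* Our main theorem is nonasymptotic and places no condition on the design.

THEOREM 2.2. *In model* (2.2) *the following hold.*

(i) *For every $z\ne0$, the corrected Wald test is exact, and*
$$R(\psi)\le\sup_{\theta\in\mathbb R,\,V\in\mathcal V_M}\mathbb E_{\theta,V}|\psi-\psi^\circ|\le CD\rho^{-1/6}.$$

(ii) *There is a $z\neq0$ for which every exact test has regret at least $c\rho^{-2}$. For every $z\neq0$, every exact test has regret at least $ck^{-2}$.*

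Part (ii) also holds in model (2.1) for tests that use all of $Y$, when the supremum in the regret includes $\gamma$. The loss occurs at $\Sigma=I$. Applying (2.8) to $y-\theta_0z$ for each $\theta_0$ gives a randomized confidence set with coverage exactly $1-\alpha$.

COROLLARY 2.3. *For a sequence of spaces $\mathcal V$ of bounded dimension, the following are equivalent.*

(a) $\rho\to\infty$.

(b) *For every sequence $z\neq0$, there are exact tests whose regret tends to zero.*

(c) *For every sequence $z\neq0$, there are tests whose regret tends to zero and whose size over $\mathcal V_M$ is at most $\alpha+o(1)$.*

The bound $M$ affects only power. By letting it increase slowly, one obtains a single sequence of exact tests that is efficient at every fixed $\Sigma$. In model (2.1), part (i) of the theorem also allows the number of visits to grow, provided $m^{12}=o(n_0-d)$.

The correction does not damage the usual robustness to nonnormality.

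PROPOSITION 2.4. *Let $m$ be fixed and $\rho\to\infty$. Suppose that the errors in* (2.1) *are independent and centered, with covariances $\Sigma_{O_i}$ and uniformly bounded fourth moments, but not necessarily normal. If $V(\Sigma)\in\mathcal V_M$ and $T^\circ-\mathbb ET^\circ$ converges weakly to $N(0,1)$, then the corrected Wald test satisfies $\sup_\theta\mathbb E|\psi-\psi^\circ|\to0$.*

The covariate that forces the loss $c\rho^{-2}$ in Theorem 2.2 is chosen adversarially. For a covariate with its own random variation, no condition on $\rho$ is needed.

ASSUMPTION 2.5. There are a vector $w$ and a constant $\kappa$ such that, given $U$, the residuals $\delta_i=Z_i-U_iw$ are independent and centered, with $\operatorname{Cov}(\delta_i)\succeq\kappa^{-1}I$ and $\mathbb E\|\delta_i\|^4\le\kappa$.

This is condition (2.17) of Fang, Ning and Li (2020) for the identity link, with moment bounds added. The vector $w$ need not be sparse or known, and the procedure does not use the law of $\delta_i$.

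THEOREM 2.6. *In model* (2.1), *the p-value of the Student test is exactly uniform under $H_0$, for every design, $\gamma$ and $\Sigma$. Whenever the construction is possible, $(\widehat\theta-\theta)/\widehat\sigma\sim t_\nu$. Suppose further that $m$ is fixed, $\nu\to\infty$, and one of the following holds:*

(i) *$n_0>d$ and $\nu=o(n_0-d)$, with $Z$ and $U$ arbitrary;*

(ii) *$\nu=o(N-d)$, with $U$ arbitrary and $Z$ satisfying Assumption* 2.5.

*Then the construction is possible with probability tending to one and, uniformly over $V\in\mathcal V_M$,*
$$\frac{\widehat\theta-\theta^\circ}{\sigma^\circ}\to0,\qquad\frac{\widehat\sigma}{\sigma^\circ}\to1\qquad\text{in probability}.\tag{2.10}$$
*In case* (ii), *the probability includes the randomness of $Z$.*

Thus the exact $t$ interval has asymptotically the same center and length as the oracle interval. In case (ii), a suitable $\nu$ exists whenever $N-d\to\infty$. By the bound $ck^{-2}$ in Theorem 2.2, no exact test is efficient without this condition.

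**3. False discovery rate control.** Write $\beta_1,\dots,\beta_d$ for all the coefficients in (2.1). Apply the Student test to each column in turn, obtaining p-values $P_1,\dots,P_d$, and let $\sigma_l^\circ$ be the oracle standard error for $\beta_l$. We use the step-up rule with critical values $\alpha r/(d\sum_{i\le d}i^{-1})$, $r=1,\dots,d$. Benjamini and Yekutieli (2001, Theorem 1.3) proved that this rule has FDR at most $\alpha$ whenever the null p-values are uniform, under arbitrary dependence.

THEOREM 3.1. *In model* (2.1), *this procedure has FDR at most $\alpha$ for every design, $\beta$ and $\Sigma$.*

*Suppose further that $m$ is fixed, $d\to\infty$ and $\log d=o(\nu)$. Let $\mathcal S$ be a nonempty, nonrandom set of columns, each satisfying condition* (i) *or* (ii) *of Theorem* 2.6 *with a common $\kappa$. Assume that, for some constant $c_0>0$, with probability tending to one,*
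$$\min_{l\in\mathcal S}\frac{|\beta_l|}{\sigma_l^\circ}\ge(1+c_0)\sqrt{2\log\frac{d\log d}{|\mathcal S|}}.$$
*Then the rejected fraction of $\mathcal S$ tends to one in probability.*

The FDR bound needs neither many strong signals nor weak correlation among the statistics, both of which are assumed in Theorem 3.1 of Fang, Ning and Li (2020). When $|\mathcal S|\le d^{1-c}$, the signal condition has the same leading term, in standard error units, as that of Javanmard and Javadi (2019) for sparse regression with independent errors.

**4. Examples.**

4.1. *Sharpness of the condition $n_0-d\to\infty$.* Take complete data and $d\le n$. Let the columns of $U$ indicate the first visit of $d-1$ different subjects. Then $V(e_1e_1^T)$ is a projection of rank $n-d+1$, so $\rho=n-d+1$. By Theorem 2.2(ii), a guarantee for all designs fails if $n-d$ stays bounded.

4.2. *Separable Gaussian designs.* Take complete data and independent centered Gaussian covariate matrices with covariance $\Gamma\otimes\Omega$, where $\Gamma$ is a fixed positive definite $m\times m$ matrix and $\Omega$ is any positive definite $d\times d$ matrix. The simulation designs of Fang, Ning and Li (2020) have this covariance form. Each column is a linear combination of the others plus an independent residual with covariance proportional to $\Gamma$. After rescaling the column, Assumption 2.5 holds. Exact and efficient Student tests therefore exist whenever $nm-d\to\infty$. This includes $n<d<nm$, where no single visit has any residual degrees of freedom.

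4.3. *A design with no efficient Student pivot.* Let $m=2$ and $n=3r+1$. Assign the direction $u_0=(e_1-e_2)/\sqrt2$ to one subject. Assign $u_1=e_1$, $u_2=e_2$ and $u_3=(e_1+e_2)/\sqrt2$ to three groups of $r$ subjects. Give each subject its own nuisance covariate, orthogonal to its direction.

The members of $\mathcal V$ are then diagonal, with entries $h_1,h_2,h_3$ on the three groups and $h_0=h_1+h_2-h_3$ on the remaining subject. Hence $\rho\ge r/3$, and the corrected Wald test is efficient as $r\to\infty$.

Let $z$ indicate that remaining subject. For $(h_0,h_1,h_2,h_3)=(1,0,0,-1)$ we have $\lambda_2(H)=0$. So any $a$ with $a^Tz=1$ and depth at least two has squared norm at least one on the third group. By Theorem 2.1, a linear unbiased estimator with even one replicate has at least twice the oracle variance at $\Sigma=I$. Pivots of the form (2.4) therefore cannot yield Theorem 2.2.

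**5. Technical lemmas and proofs.**

5.1. *Technical lemmas.* We use Helly's theorem in the following form: a family of compact convex sets in a $D$-dimensional space has a common point if every $D+1$ or fewer of them do. The sets $\Lambda_L$ are compact and convex.

We also use an elementary bound. If $\delta$ consists of independent centered blocks of bounded size with bounded fourth moments, then for symmetric $A$,
$$\operatorname{Var}(\delta^TA\delta)\le C\|A\|_F^2.\tag{5.1}$$
Indeed, the terms $\delta_i^TA_{ii'}\delta_{i'}$, $i\le i'$, are uncorrelated and have variance at most $C\|A_{ii'}\|_F^2$. It follows that $\mathbb E\|A\delta\|^4\le C\|A\|_F^4$ for every matrix $A$.

LEMMA 5.1. *Let $\ell\in\Lambda_L$, and let $F$ be a subspace with $\dim F+D+1\le L$. There is a unit vector $x\in F^\perp$ such that $x^THx=\ell(H)$ for all $H\in\mathcal V$.*

PROOF. Write $\ell_x(H)=x^THx$, and identify functionals with members of $\mathcal V$ through the trace inner product. Let $x$ minimize $\|\ell-\ell_x\|_F$ over the unit sphere of $F^\perp$. Suppose that $H=\ell-\ell_x\ne0$.

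Since $\dim(F+\mathcal Vx)<L$, the span of $L$ leading eigenvectors of $H$ contains a unit vector $u\perp F+\mathcal Vx$. It satisfies
$$\ell_u(H)\ge\lambda_L(H)\ge\ell(H)=\ell_x(H)+\|H\|_F^2.$$
For $t\in[0,1]$, the vector $x_t=\sqrt{1-t}\,x+\sqrt t\,u$ is a unit vector in $F^\perp$, and $\ell_{x_t}=(1-t)\ell_x+t\ell_u$. The derivative of $\|\ell-\ell_{x_t}\|_F^2$ at zero is at most $-2\|H\|_F^2$. This contradicts minimality. □

LEMMA 5.2. *If $4DL\le k$, then $\Lambda_L$ is nonempty and $\max_{\ell\in\Lambda_L}|\ell(H)|\ge s_{4DL}(H)$ for all $H\in\mathcal V$.*

PROOF. Fix $H$. For $H'\in\mathcal V$, consider the compact convex set
$$\{\ell\in\Lambda_1:\ \ell(H)\ge\lambda_{2DL}(H),\ \ell(H')\le\lambda_L(H')\}.$$
Take any $D+1$ choices of $H'$. Since $(D+1)(L-1)<2DL$, the span of $2DL$ leading eigenvectors of $H$ contains a unit vector $x$ orthogonal to $L-1$ leading eigenvectors of each chosen $H'$. Then $\ell_x$ lies in all $D+1$ sets.

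Helly's theorem gives $\ell\in\Lambda_L$ with $\ell(H)\ge\lambda_{2DL}(H)$. The same holds for $-H$. At least half of the $4DL$ eigenvalues of largest modulus are nonnegative, or at least half are nonpositive. Hence $\max\{\lambda_{2DL}(H),\lambda_{2DL}(-H)\}\ge s_{4DL}(H)$. □

LEMMA 5.3. *If $B=20JD^4$ and $BK\le k$, the functionals and vectors of Section* 2.3 *exist.*

PROOF. For $u\le K$, put $L_u=5JD^3u$, so that $4DL_u=Bu\le k$. Choose from $\Lambda_{L_u}$ a basis of its linear span with maximal absolute determinant. By Cramer's rule, every member of $\Lambda_{L_u}$ has coordinates in $[-1,1]$ in this basis. Lemma 5.2 and the Cauchy–Schwarz inequality show that the sum of $\ell(H)^2$ over the basis is at least $s_{Bu}(H)^2/D$. Listing these bases in order of $u$ gives $\ell_1,\dots,\ell_p$ and the inequality in (2.5).

Go through the list and realize each functional $4J$ times by Lemma 5.1. At each step, let $F$ be spanned by the vectors $HH'x$, where $H,H'\in\mathcal V$ and $x$ was constructed earlier. While the $u$th basis is being treated,
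$$\dim F+D+1\le(4JDu-1)D^2+D+1\le L_u,$$
so the lemma applies. The choice of $F$ makes the spaces $\mathcal Vx$ mutually orthogonal. □

LEMMA 5.4. *Let $V\in\mathcal V_M$ and $\zeta=y-\theta z$. Then*
$$\mathbb E\sum_t\ell_t(\widehat V-V)^2\le2M^2D.\tag{5.2}$$
*If $a\in\mathcal E^\perp$ is a function of the pilot and $g$ is fixed, then*
$$\mathbb E\{(a-g)^T\zeta\}^2\le2M\,\mathbb E\|a-g\|^2,\qquad(a-g)^T\zeta=O_{\mathbb P}(\|a-g\|).\tag{5.3}$$

PROOF. The vector $(\xi_{t1}^2)_t$ has mean $(\ell_t(V))_t$ and covariance at most $2M^2I$. The vector $(\ell_t(\widehat V))_t$ is its projection onto a closed convex set that contains the mean and lies in a subspace of dimension at most $D$. Projecting first onto the subspace does not change the result, and convex projection is a contraction. This gives (5.2).

For (5.3), write $a-g=(a-\Pi g)-(g-\Pi g)$, an orthogonal decomposition. Given the pilot, $(a-\Pi g)^T\zeta$ is centered normal with variance at most $M\|a-\Pi g\|^2$. Given $j$, $(g-\Pi g)^T\zeta$ is centered normal with variance at most $M\|g-\Pi g\|^2$. □

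The next lemma is the source of exactness in Theorem 2.2.

LEMMA 5.5. *For all $(T,W)$, the function $\psi$ in* (2.8) *lies in $[0,1]$. If $\omega(W)=1$, then $|\psi-1\{|T|>q\}|\le C\eta$.*

*Moreover, let $W_t=c_tS_t$, where the $c_t$ are real constants and the $S_t$ are independent exponential variables with means $\mu_t$. Let $T\sim N(0,v)$ be independent of them, with $v=\sum_tc_t\mu_t\ge0$. Then $\mathbb E\psi=\alpha$.*

PROOF. The function $h$ is even, bounded by one and has standard normal mean zero. So $f$ is odd, and Mills' inequality gives $|xf(x)|\le1$. Therefore $|f'|\le2$.

We claim that $|\widetilde\omega-\omega|\le10\eta$ everywhere. Suppose first that $\|W\|^2\le8\eta^2$. Since $|\omega(W-uW_te_t)-\omega(W)|\le2u|W_t|/\eta$,
$$\Big|\widetilde\omega-\omega\sum_tW_t\Big|\le\|W\|^2/\eta\le8\eta.$$
Also $\omega\,|\sum_tW_t-1|\le2\eta$, which gives the claim in this case.

Now suppose that $\|W\|^2>8\eta^2$, so that $\omega(W)=0$. The $t$th term of $\widetilde\omega$ vanishes unless $\sum_{r\ne t}W_r^2<4\eta^2$. That inequality forces $W_t^2>\|W\|^2/2$, so it holds for at most one $t$. The corresponding term has modulus at most $|W_t|\int_0^11\{(1-u)|W_t|<2\eta\}du\le2\eta$. This proves the claim.

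The numerator in (2.8) thus lies in $[-\alpha-20\eta,\,1-\alpha+20\eta]$, and it is within $20\eta$ of $h(T)$ when $\omega=1$. The first two assertions follow.

For a bounded function $F$, Fubini's theorem gives
$$\mathbb E\int_0^{S_t}F(s)\,ds=\int_0^\infty F(s)e^{-s/\mu_t}ds=\mu_t\mathbb EF(S_t).$$
The $t$th term of $\widetilde\omega$ is $c_t$ times such an integral, with the other coordinates held fixed. Hence $\mathbb E\widetilde\omega=v\,\mathbb E\omega$. Gaussian integration by parts gives $\mathbb E\{Tf(T)\}=v\,\mathbb Ef'(T)$. The numerator in (2.8) equals $\omega\,Tf(T)-\widetilde\omega f'(T)$, and by independence its mean is zero. □

LEMMA 5.6. *Let $m$ be fixed and let Assumption* 2.5 *hold. Condition on $U$. Let $1\le L=o(k)$, let $\mathcal E$ be a nonrandom subspace of dimension at most $L$, and put $g=V^{-1}z$ with $V\in\mathcal V_M$. Then $\|z\|^2\ge ck$ with probability tending to one. Moreover, there is an $x\in\mathcal E^\perp$ such that*
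$$x^THx\le\lambda_L(H)\|x\|^2\quad(H\in\mathcal V),\qquad\|x-g\|^2=o_{\mathbb P}(k).$$

PROOF. We have $z=\sum_iQ_i^T\delta_i$, where $Q_i$ is the block of rows of $Q$ for subject $i$. The mean of $\|z\|^2$ is at least $k/\kappa$, and its variance is at most $Ck$ by (5.1). This proves the first assertion.

Let $G=\lceil\sqrt{Lk}\rceil$. The numbers $\|Q_i\|_F^2$ are at most $m$ and sum to $k$. Assigning each subject in turn to the currently lightest group gives $G$ groups, each with total at most $k/G+m$. Let $g_l$ be the sum of $V^{-1}Q_i^T\delta_i$ over group $l$. These vectors are independent and centered, their sum is $g$, and
$$\sum_l\mathbb E\|g_l\|^4\le Ck^2/G.\tag{5.4}$$

We first make them $\mathcal V$-orthogonal. Start from $F_0=\mathcal E$, write $\Pi_l$ for the projection onto $F_l$, and define
$$\widetilde g_l=g_l-\Pi_{l-1}g_l,\qquad F_l=F_{l-1}+\mathcal V\widetilde g_l.$$
The $\widetilde g_l$ lie in $\mathcal E^\perp$ and are pairwise $\mathcal V$-orthogonal. The removed parts are martingale differences, and $\Pi_{l-1}\preceq\Pi_G$. Therefore
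$$\mathbb E\Big\|g-\sum_l\widetilde g_l\Big\|^2=\sum_l\mathbb E\operatorname{tr}\{\Pi_{l-1}\operatorname{Cov}(g_l)\}\le\mathbb E\operatorname{tr}\{\Pi_G\operatorname{Cov}(g)\}\le C(L+DG)=o(k).$$

We next downweight a few of them. Let $\mathcal K$ be the compact convex set of functionals $H\mapsto\sum_l\pi_l\widetilde g_l^TH\widetilde g_l$ with $\pi\in[0,1]^G$ and $\sum_l(1-\pi_l)\le(D+1)L$.

For a given $H$, at most $L-1$ indices satisfy $\widetilde g_l^TH\widetilde g_l>\lambda_L(H)\|\widetilde g_l\|^2$. Otherwise, by $\mathcal V$-orthogonality, the Rayleigh quotient of $H$ would exceed $\lambda_L(H)$ on an $L$-dimensional space. Given $D+1$ matrices, set $\pi_l=0$ on their exceptional indices and $\pi_l=1$ elsewhere. This shows that any $D+1$ of the sets
$$\{\ell\in\mathcal K:\ell(H)\le\lambda_L(H)\ell(I)\},\qquad H\in\mathcal V,$$
intersect. By Helly's theorem, one weight vector $\pi$ works for all $H$.

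The vector $x=\sum_l\sqrt{\pi_l}\,\widetilde g_l$ then satisfies the required inequalities. By orthogonality, the Cauchy–Schwarz inequality and (5.4),
$$\Big\|x-\sum_l\widetilde g_l\Big\|^2\le\sum_l(1-\pi_l)\|g_l\|^2\le\Big\{(D+1)L\sum_l\|g_l\|^4\Big\}^{1/2}=O_{\mathbb P}\big(k\sqrt{L/G}\big)=o_{\mathbb P}(k).\quad\square$$

5.2. *Proof of main results.*

PROOF OF THEOREM 2.1. If $a$ has $\nu$ replicates, the Rayleigh quotient of each $H\in\mathcal V$ equals $a^THa/\|a\|^2$ throughout the span of $a,b_1,\dots,b_\nu$. The Courant–Fischer theorem shows that this value is at most $\lambda_{\nu+1}(H)$.

Conversely, suppose that $b_1,\dots,b_{r-1}$ have been constructed, with $r\le\nu$. Let
$$F=\mathcal E+\operatorname{span}(z)+\mathcal Va+\sum_{i<r}\mathcal Vb_i.$$
Then $\dim F+D+1\le\dim\mathcal E+(\nu+1)D+2$. Apply Lemma 5.1 to $H\mapsto a^THa/\|a\|^2$, and take $b_r=\|a\|x$. □

PROOF OF THEOREM 2.2. (i) Note that $D\rho^{-1/6}=\tau^{2/3}$. If $\tau>1/9$, the bound holds for a large enough $C$. Assume $\tau\le1/9$.

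Since $J\le2\tau^{-2}$, we have $B/\rho\le40\tau^2/D^2\le1/2$. In particular $K\ge1$. Grouping the singular values into blocks of length $B$ gives
$$\sum_{u=1}^Ks_{Bu}(H)^2\ge\frac{\|H\|_F^2-B\|H\|^2}{B}\ge\frac{\rho}{2B}\|H\|^2.$$
Together with (2.5), this yields
$$\|H\|^2\le\frac{80\tau^2}{D}\sum_t\ell_t(H)^2\qquad(H\in\mathcal V).\tag{5.5}$$
We have $\|a\|^2\le M$, so $|a^THa|\le9M\tau\{\sum_t\ell_t(H)^2\}^{1/2}$. By duality, (2.7) is solvable with $\sum_tc_t^2\le81M^2\tau^2$.

Let $V\in\mathcal V$ be any positive definite matrix and let $\theta=0$. Given the pilot, the $S_t$ are independent exponential variables with means $\ell_t(V)$. They are independent of $T\sim N(0,v)$, where $v=a^TVa=\sum_tc_t\ell_t(V)$. Lemma 5.5 gives $\mathbb E_{0,V}\psi=\alpha$. Thus the test is exact.

Now let $V\in\mathcal V_M$ and let $\theta$ be arbitrary. Put $a^\circ=V^{-1}z/(z^TV^{-1}z)^{1/2}$, so that $T^\circ=a^{\circ T}y\sim N(\mu,1)$ with $\mu=\theta/\sigma^\circ$. The map $V\mapsto a^\circ$ is $C$-Lipschitz on $\mathcal V_M$. By (5.2), (5.5) and (2.6),
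$$\mathbb E\|a-a^\circ\|^2\le C\,\mathbb E\|\widehat V-V\|^2+2M/J\le C\tau^2.$$
Since $|\theta|\|z\|\le\sqrt M|\mu|$, (5.3) gives $\mathbb E(T-T^\circ)^2\le C\tau^2(1+|\mu|)^2$.

Also $|v-1|\le C\|a-a^\circ\|$. The bound on $\sum_tc_t^2$ then gives $\mathbb E(\sum_tW_t-1)^2+\mathbb E\|W\|^2\le C\tau^2$. By Markov's inequality, outside an event of probability $C\tau^2/\eta^2=C\eta$,
$$\omega(W)=1\quad\text{and}\quad|T-T^\circ|\le\eta(1+|\mu|).$$

When these hold, Lemma 5.5 gives $|\psi-\psi^\circ|\le C\eta$ unless $\big||T^\circ|-q\big|\le\eta(1+|\mu|)$. This last set of values of $T^\circ$ has length at most $4\eta(1+|\mu|)$. Since $\eta\le1/2$, its distance from $\mu$ is at least $|\mu|/2-q-1/2$. Its probability is therefore at most $C\eta$, uniformly in $\mu$. This proves (i).

(ii) We may average out the auxiliary randomness. Let $H\in\mathcal V$ satisfy $Hz=z$, and put $\xi=z^Ty/\|z\|$. Expectations below are taken at $(\theta,V)=(0,I)$, where $\psi^\circ=1\{|\xi|>q\}$.

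Differentiating $\mathbb E_{0,I+tH}\psi=\alpha$ at $t=0$ gives $\mathbb E\{\psi\,(y^THy-\operatorname{tr}H)\}=0$. On the other hand,
$$\mathbb E\{\psi^\circ(y^THy-\operatorname{tr}H)\}=\mathbb E[(\xi^2-1)1\{|\xi|>q\}]=\sqrt{2/\pi}\,qe^{-q^2/2}>0.$$
Since $\operatorname{Var}(y^THy)=2\|H\|_F^2$, the Cauchy–Schwarz inequality yields
$$\Delta:=\mathbb E|\psi-\psi^\circ|\ge\mathbb E(\psi-\psi^\circ)^2\ge c/\|H\|_F^2.$$

The equal mixture of the alternatives $\theta=\pm1/\|z\|$ has likelihood ratio $e^{-1/2}\cosh\xi$. Hence, for any test,
$$e^{1/2}R(\psi)\ge\mathbb E\{|\psi^\circ-\psi|\,|\cosh\xi-\cosh q|\}+(\alpha-\mathbb E\psi)\cosh q.\tag{5.6}$$
We have $\mathbb P(|\cosh\xi-\cosh q|\le u)\le C_1u$ for all $u>0$, with $C_1$ depending on $\alpha$. Taking $u=\Delta/(2C_1)$ shows that the first term on the right is at least $\Delta^2/(4C_1)$. For an exact test the second term vanishes, so $R(\psi)\ge c\|H\|_F^{-4}$.

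The choice $H=I$ gives $ck^{-2}$ for every $z$. For the other bound, take $H$ attaining $\rho$, scaled so that $\lambda_1(H)=\|H\|=1$, and let $z$ be a leading eigenvector.

Finally, consider an exact test based on all of $Y$ in (2.1). As in the Hunt–Stein theorem, average it over translations by growing balls in the column space of $U$, and take a weak-* limit point. The limit is almost everywhere a function of $y$. It has size $\alpha$ at every $V(\Sigma)$, and its power is at least the infimum over $\gamma$ of the original power. The argument above uses only exactness near $I$ and power at $I$, so it applies. □

PROOF OF COROLLARY 2.3. Theorem 2.2 shows that (a) implies (b), and (b) implies (c).

Suppose that (c) holds and that $\rho$ is bounded along a subsequence. Choose $H$ attaining $\rho$, and $z$, as in the preceding proof. By (5.6), $\mathbb E_{0,I}|\psi-1\{|\xi|>q\}|\to0$.

Let $t=\min(1/2,1-1/M)$, so that $I+tH\in\mathcal V_M$. The likelihood ratio of $N(0,I+tH)$ to $N(0,I)$ has second moment $\det(I-t^2H^2)^{-1/2}\le e^{t^2\rho}$. By the Cauchy–Schwarz inequality, along the subsequence,
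$$\mathbb E_{0,I+tH}\psi=\mathbb P\{|N(0,1+t)|>q\}+o(1).$$
The limit exceeds $\alpha$, which contradicts (c). □

PROOF OF PROPOSITION 2.4. We replace the steps of the proof of Theorem 2.2(i) that used normality. Condition on $j$. The vectors defining the $\xi_{tr}$ are orthonormal. So (5.1) gives $\mathbb ES_t^2\le C$ and shows that $(\xi_{t1}^2)_t$ and $(S_t)_t$ have covariance at most $CI$. The proof of (5.2), with (5.5), then gives $\|\widehat V-V\|=O_{\mathbb P}(\tau)$. Hence $\|a-a^\circ\|=O_{\mathbb P}(\tau)$ unconditionally.

The least-norm vector $(c_t)$ lies in the fixed space $\{(\ell_t(H))_t:H\in\mathcal V\}$. Let $u^1,\dots,u^D$ be an orthonormal basis of that space. Then
$$\Big(\sum_tW_t-v\Big)^2+\|W\|^2\le C\tau^2\sum_{i=1}^D\Big[\Big\{\sum_tu_t^i(S_t-\mathbb ES_t)\Big\}^2+\sum_t(u_t^i)^2S_t^2\Big]=O_{\mathbb P}(\tau^2).$$
So $\omega(W)=1$ with probability tending to one.

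Choose a basis $H_1,\dots,H_D$ of maximal determinant in the operator norm unit ball of $\mathcal V$. The coordinates of any $H\in\mathcal V$ are then at most $\|H\|$ in modulus. On the event $\|\widehat V-V\|\le\eta$, the Neumann series bounds $|z^T(\widehat V^{-1}-V^{-1})\Pi\zeta|$ by
$$\sum_{r\ge1}\eta^r\sum_{i_1,\dots,i_r}|z^TV^{-1}H_{i_1}V^{-1}\cdots H_{i_r}V^{-1}\Pi\zeta|.$$
The mean of this sum is at most $M^{3/2}\|z\|\sum_{r\ge1}(\eta DM)^r=o(\|z\|)$. With (2.6), it follows that $|T-T^\circ|\le o_{\mathbb P}(1)(1+|\mu|)$, where the $o_{\mathbb P}(1)$ term does not depend on $\theta$.

The two decisions therefore agree with probability tending to one, uniformly in $\mu$. For bounded $\mu$ this follows from continuity of the normal limit, and for large $|\mu|$ from tightness of $T^\circ-\mu$. Lemma 5.5 completes the proof. □

PROOF OF THEOREM 2.6. The vectors $a,b_1,\dots,b_\nu$ are functions of the pilot and lie in $\mathcal E^\perp$. Given $j$, the vector $\Pi y$ is independent of $\widehat V$. So (2.4) holds conditionally on the pilot, which proves exactness.

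For (2.10), take any sequence $V\in\mathcal V_M$ and put $g=V^{-1}z$. Both $BK$ and $L$ are $O(\nu)$, so eventually they are at most $k$. We show that
$$\|\widehat V^{-1}z-g\|=o_{\mathbb P}(\|z\|),\qquad\|x-g\|=o_{\mathbb P}(\|z\|),\tag{5.7}$$
for some $x\in\mathcal E^\perp$ that has depth at least $L$ whenever it is nonzero.

In case (i), eventually $BK$ and $L$ are at most $n_0-d+1$. By (2.3), (2.5) and (5.2), $\mathbb E\|\widehat V-V\|^2\le2M^2D^2/K\to0$. Every nonzero vector has depth at least $L$, so we may take $x=\Pi g$ and apply (2.6).

In case (ii), condition on $U$ and $j$. The space $\mathcal E$ does not depend on $Z$, so Lemma 5.6 provides $x$ and shows that $\|z\|^2\ge ck$ with probability tending to one. Put $H=\widehat V-V$. By (2.5) and (5.2), $s_{BK}(H)^2=O_{\mathbb P}(1/K)$. Hence
$$\|H\|_F^2\le BKM^2+k\,s_{BK}(H)^2=o_{\mathbb P}(k).$$
For a trace-orthonormal basis $H_1,\dots,H_D$ of $\mathcal V$, we have $\|Hg\|^2\le\|H\|_F^2\sum_i\|H_ig\|^2$. Also $\mathbb E\|H_ig\|^2\le\|\operatorname{Cov}(g)\|\le C$. Since $\widehat V^{-1}z-g=-\widehat V^{-1}Hg$, (5.7) follows.

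Now put $\bar a=g/(g^Tz)$, $\widehat a=\widehat V^{-1}z/(z^T\widehat V^{-1}z)$ and $x'=x/(x^Tz)$. Since $g^Tz\ge\|z\|^2/M$, (5.7) shows that $x'$ is feasible in (2.9) with probability tending to one. It also shows that $x'$ and $\widehat a$ are both within $o_{\mathbb P}(1/\|z\|)$ of $\bar a$.

Every $a$ with $a^Tz=1$ satisfies
$$a^T\widehat Va=\widehat a^T\widehat V\widehat a+(a-\widehat a)^T\widehat V(a-\widehat a).$$
The minimizer in (2.9) therefore obeys $\|a-\widehat a\|\le M\|x'-\widehat a\|$. As $\sigma^\circ$ is of order $1/\|z\|$, we get $\|a-\bar a\|=o_{\mathbb P}(\sigma^\circ)$.

Finally, $\widehat\theta-\theta^\circ=(a-\bar a)^T\zeta=o_{\mathbb P}(\sigma^\circ)$ by (5.3). Given the design and the pilot, $\nu\widehat\sigma^2/(a^TVa)$ is chi-squared with $\nu$ degrees of freedom, and $\bar a^TV\bar a=(\sigma^\circ)^2$. This proves (2.10). □

PROOF OF THEOREM 3.1. The FDR bound follows from Theorem 2.6 and the result of Benjamini and Yekutieli (2001), applied conditionally on the design.

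Let $u=\{2\log(d\log d/|\mathcal S|)\}^{1/2}$. Then $u\to\infty$ and $u^2=o(\nu)$. Theorem 2.6 applies along every sequence of columns in $\mathcal S$. Hence the $l$th Student statistic exceeds $(1+c_0/2)u$ in modulus with probability tending to one, uniformly over $l\in\mathcal S$. By Markov's inequality, the fraction of $\mathcal S$ for which this happens tends to one in probability.

Gaussian and chi-squared tail bounds show that each corresponding p-value is at most
$$2e^{-(1+c_0/4)^2u^2/2}+e^{-c\nu}=o\Big(\frac{|\mathcal S|}{d\log d}\Big).$$
This is eventually below the critical value with $r=\lceil|\mathcal S|/2\rceil$. With probability tending to one there are at least $r$ such p-values, and the step-up rule then rejects all of them. □
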